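# Identification of nonlocal interaction kernels beyond the parametric rate via the free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sparse interaction potential in an aggregation-diffusion equation can be recovered from $N$ noisy values of one compactly supported solution. For porous medium diffusion with exponent $m$, observed over a short time interval on a randomized mesh, we show that the optimal error is of order $N^{-1/2}$ if $m<3$, $(N\log N)^{-1/2}$ if $m=3$, and $N^{-(m-1)/(m+1)}$ if $m>3$, in every dimension. The improvement for $m\ge3$ occurs precisely when a Gram matrix carried by the free boundary is nondegenerate, a condition that we verify for several families of dictionaries and initial data. The minimizer of the time evolution error attains these rates, and for $m>3$ its limit law is that of the minimizer of a fractional Brownian field with drift. For $m>3$ it also beats $N^{-1/2}$ on every uniform mesh.

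## 1. Introduction

In this work we consider the recovery of the interaction potential $W$ in
$$
\partial_t\rho=\nabla\cdot[\rho\nabla(H'(\rho)+V+W*\rho)],\qquad \rho(0,\cdot)=\rho_0,\qquad H(\rho)=\frac{\kappa\rho^m}{m-1}, \tag{1.1}
$$
where $x\in\mathbb R^d$ and $m>1$. Such equations describe swarms and cell populations subject to crowding. Their solutions can have compact support, whose boundary we call the *front*.

Carrillo, Estrada-Rodriguez, Mikolás and Tang [1] expand the potential in a dictionary, $W_{\mathbf c}=\sum_{i=1}^nc_i\Psi_i$, and estimate a sparse vector $\mathbf c^*$ from noisy values of $\rho$ on a mesh. Their method is built on the error functional
$$
\tilde{\mathcal E}_\infty(W_{\mathbf c})=\frac1T\int_0^T\!\!\int\|\nabla W_{\mathbf c-\mathbf c^*}*\rho\|^2\rho\,dx\,dt=(\mathbf c-\mathbf c^*)^\top\mathbf A(\mathbf c-\mathbf c^*), \tag{1.2}
$$
which they show to control the squared 2-Wasserstein distance between trajectories. To choose among candidate supports, they solve (1.1) and compute the discrete $L^2$ distance to the data. This is the time evolution error (TEE) of [2].

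In [1] the TEE serves only as a final test. We ask whether it contains information of a different order from (1.2), and what the best possible accuracy is. For finitely many coefficients and $N$ observations one expects $N^{-1/2}$. We prove that the answer is
$$
r_N=\begin{cases}N^{-1/2},&1<m<3,\\ (N\log N)^{-1/2},&m=3,\\ N^{-\frac{m-1}{m+1}},&m>3.\end{cases} \tag{1.3}
$$

The mechanism is as follows. At distance $s$ from the front, the density behaves like $s^{1/(m-1)}$. If a coefficient moves the front, the derivative of $\rho$ in that coefficient behaves like $s^{1/(m-1)-1}$, which is square integrable only for $m<3$. For $m\ge3$ the squared $L^2$ distance between nearby trajectories is therefore much larger than any quadratic form in $\mathbf c-\mathbf c^*$.

Three things are needed to make this rigorous. The pressure must be regular up to the front, jointly in space, time and the coefficients. The coefficients must actually move the front. Finally, the mesh must have enough points in a layer of width $r_N$ around the front, although for $m>3$ this layer is far thinner than the mesh size.

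The functional (1.2) was introduced for linear diffusion in [3], and its null space was studied in [4]. For nonlinear diffusion, the noise bound in [1, Section 4.3] contains a term $\sigma^2/\Delta x$, so it gives no convergence at a fixed noise level $\sigma$. Inference from noisy density values with linear diffusion is treated in [5, 6], and estimation of finitely many PDE parameters at the rate $N^{-1/2}$ in [7]. We are not aware of an earlier rate faster than $N^{-1/2}$ for degenerate diffusion.

The closest statistical work concerns the location of a cusp in an explicitly given function of one variable [8, 9, 10]. The relation between the order of a cusp, the rate and fractional Brownian motion is due to those works. Here the cusp lies on a hypersurface determined by a nonlocal free boundary problem.

For the porous medium equation, short-time regularity of the front is due to Daskalopoulos and Hamilton [11] and Koch [12]. Smoothness up to the initial time is proved in [13] for $m\le2$ or $d=1$, and nonlocal drifts in dimension one are studied in [14]. We need every $m$ and $d$, together with dependence on the potential, so we include a proof.

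Section 2 describes the setting and the main results. Section 3 contains the stability estimates and Section 4 the error bounds. We verify our assumption on the front in Section 5 and conclude in Section 6. The regularity result is proved in Appendix A.

## 2. Estimation via the time evolution error

### 2.1 Notation and assumptions

Put $\alpha=1/(m-1)$. After rescaling time and the potentials we may take $\kappa=(m-1)/m$. The pressure is then $p=\rho^{m-1}$, and where it is positive (1.1) reads
$$
\partial_tp=(m-1)p\,\Delta(p+U)+\nabla p\cdot\nabla(p+U),\qquad U=V+W_{\mathbf c}*\rho. \tag{2.1}
$$

**Assumption 2.1.** The potentials $V,\Psi_1,\dots,\Psi_n$ are smooth with bounded derivatives, and the $\Psi_i$ are radial, with $\nabla\Psi_i(x)=\psi_i(|x|)x/|x|$. The initial probability density is $\rho_0=(P_0)_+^\alpha$, where $P_0$ is smooth, equals $-1$ outside a ball, and has nonzero gradient on $\{P_0=0\}$. The coefficients lie in a compact set $\Theta\subset\mathbb R^n$.

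This assumption holds throughout, and only $\mathbf c$ is unknown. Polynomial potentials are allowed after a cutoff outside a large ball. We write $\Omega=\{P_0>0\}$. The main example of a parameter set is
$$
\Theta_K=\{\mathbf c:\|\mathbf c\|_0\le K,\ \|\mathbf c\|\le R\}.
$$
Let $\rho_{\mathbf c}$ be the gradient flow solution of (1.1) with $W=W_{\mathbf c}$. It is unique because the energy is semiconvex along Wasserstein geodesics [15].

**Proposition 2.2.** *Let $\mathcal B$ be a closed ball containing $\Theta$ in its interior. There are $T_0>0$ and a $C^3$ function $(\mathbf c,t,x)\mapsto P_{\mathbf c}(t,x)$ on $\mathcal B\times[0,T_0]\times\mathbb R^d$ such that*
$$
\rho_{\mathbf c}=(P_{\mathbf c})_+^\alpha,\qquad P_{\mathbf c}(0,\cdot)=P_0,\qquad \nabla P_{\mathbf c}\ne0\ \text{ on }\{P_{\mathbf c}=0\},
$$
*and $P_{\mathbf c}=-1$ outside a fixed ball.*

Fix $T\in(0,T_0]$ and a box $Q=[0,T]\times[-L,L]^d$ whose spatial section contains this ball. Constants in $\lesssim$ and $\asymp$ may depend on the fixed data of the problem, but not on the mesh or on variable coefficient vectors.

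### 2.2 Noisy data

For large $M$ put $N=M^{d+1}$. We consider three kinds of observation set $Z\subset Q$, each with $\asymp N$ points.

- A *uniform mesh* consists of the points $((k_i+\theta_i)/\lambda_i)_{i=0}^d$ in $Q$, where $k\in\mathbb Z^{d+1}$. Its parameters are $\lambda\in[M,2M]^{d+1}$ and $\theta\in[0,1)^{d+1}$.
- A *random uniform mesh* is obtained by drawing $(\lambda,\theta)$ uniformly.
- A *jittered mesh* has one independent uniform point in each cell of $M^{-1}\mathbb Z^{d+1}$. Points outside $Q$ are discarded.

Under $\mathbb P_{\mathbf c}$ we observe $Z$ and the values $Y_z=\rho_{\mathbf c}(z)+\epsilon_z$, $z\in Z$. Given $Z$, the $\epsilon_z$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. Write $\langle f,g\rangle_Z=\sum_{z\in Z}f(z)g(z)$. Our estimator is any measurable minimizer of the TEE,
$$
\hat{\mathbf c}\in\operatorname*{arg\,min}_{\mathbf c\in\Theta}\|Y-\rho_{\mathbf c}\|_Z .
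$$

### 2.3 The front matrix

Fix $\mathbf c^*\in\Theta$. Write $P=P_{\mathbf c^*}$, $\mathbf q=\nabla_{\mathbf c}P_{\mathbf c}|_{\mathbf c=\mathbf c^*}$ and $\Gamma=\{P=0\}$, with time sections $\Gamma_t$. A change of the coefficients in the direction $\mathbf h$ moves the front outwards at the rate $\mathbf h\cdot\mathbf q/|\nabla P|$. We define
$$
\mathbf G=\int_0^T\!\!\int_{\Gamma_t}\mathbf q\,\mathbf q^\top\frac{dS\,dt}{|\nabla P|}.
$$

**Assumption 2.3.**

(i) $\tilde{\mathcal E}_\infty(W_{\mathbf c})>0$ for every $\mathbf c\in\Theta\setminus\{\mathbf c^*\}$.

(ii) $(\mathbf c'-\mathbf c)^\top\mathbf G(\mathbf c'-\mathbf c)\gtrsim\|\mathbf c'-\mathbf c\|^2$ for all $\mathbf c,\mathbf c'\in\Theta$ near $\mathbf c^*$.

We call the front *oblique* if the points at which $\partial_tP,\partial_{x_1}P,\dots,\partial_{x_d}P$ are all nonzero are dense in $\Gamma$. This holds for small $T$ if the initial normal velocity never vanishes and, when $d\ge2$, $\partial\Omega$ has positive principal curvatures.

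### 2.4 Main results

**Theorem 2.4 (optimal rates).** *Let $Z$ be a jittered mesh or a random uniform mesh.*

*(a) Suppose that Assumption 2.3 holds. For the random uniform mesh, suppose also that the front is oblique. Then $\mathbf c^*$ has a neighbourhood $\Theta'$ in $\Theta$ such that*
$$
\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{\mathbf c\in\Theta'}\mathbb P_{\mathbf c}(\|\hat{\mathbf c}-\mathbf c\|>Ar_N)=0 .
$$

*(b) Suppose that $\Theta$ contains a segment starting at $\mathbf c^*$, with unit direction $\mathbf h$. There is $a>0$ such that, for every neighbourhood $\Theta'$ of $\mathbf c^*$ in $\Theta$,*
$$
\liminf_{N\to\infty}\inf_{\tilde{\mathbf c}}\sup_{\mathbf c\in\Theta'}\mathbb P_{\mathbf c}(\|\tilde{\mathbf c}-\mathbf c\|\ge ar_N)\ge\tfrac13,
$$
*where the infimum is over all estimators.*

*(c) If in addition $\mathbf G\mathbf h=0$, then (b) holds with $N^{-1/2}$ in place of $r_N$.*

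Suppose that $\Theta=\Theta_K$, that $\|\mathbf c^*\|<R$, and that the support $I$ of $\mathbf c^*$ has $K$ elements. Then (ii) says that the principal submatrix $\mathbf G_{II}$ is invertible. For $m\ge3$, given (i) and the meshes in (a), this condition is therefore necessary and sufficient for a locally uniform rate faster than $N^{-1/2}$.

For $m>3$ define
$$
\Lambda(\mathbf h)=\int_{\mathbb R}\big((s+1)_+^\alpha-s_+^\alpha\big)^2ds\ \int_0^T\!\!\int_{\Gamma_t}|\mathbf h\cdot\mathbf q|^{1+2\alpha}\frac{dS\,dt}{|\nabla P|}.
$$

**Theorem 2.5 (limit law).** *Let $m>3$, let $Z$ be jittered and let Assumption 2.3 hold. Suppose that near $\mathbf c^*$ the set $\Theta$ coincides with $\mathbf c^*+\mathcal C$ for a closed cone $\mathcal C$. Then, under $\mathbb P_{\mathbf c^*}$,*
$$
N^{\frac{m-1}{m+1}}(\hat{\mathbf c}-\mathbf c^*)\ \Longrightarrow\ \operatorname*{arg\,min}_{\mathbf h\in\mathcal C}\{\Lambda(\mathbf h)-2\sigma\mathbb B(\mathbf h)\},
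$$
*where $\mathbb B$ is the continuous centred Gaussian field with $\mathbb B(0)=0$ and $\mathbb E|\mathbb B(\mathbf h)-\mathbb B(\mathbf h')|^2=\Lambda(\mathbf h-\mathbf h')$.*

Along each line through the origin, $\mathbb B$ is a multiple of a fractional Brownian motion with Hurst index $\frac12+\frac1{m-1}$.

**Theorem 2.6 (arbitrary uniform meshes).** *Let $m>3$, let Assumption 2.3 hold, and put*
$$
\bar r_N=N^{-1/2}M^{-\frac{m-3}{2(m-1)}} .
$$
*Then $\|\hat{\mathbf c}-\mathbf c\|\lesssim\bar r_N\sqrt{\log N}$ with $\mathbb P_{\mathbf c}$-probability tending to one, uniformly over all uniform meshes and all $\mathbf c\in\Theta$ near $\mathbf c^*$.*

*Conversely, let $d=1$, let $\rho_{\mathbf c^*}$ be stationary, and let $\Theta$ contain a segment starting at $\mathbf c^*$. On uniform meshes whose spatial nodes stay at distance $\gtrsim1/M$ from $\partial\Omega$, the lower bound of Theorem 2.4(b) holds with $\bar r_N$ in place of $r_N$.*

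A random uniform mesh is of this last kind with probability bounded away from zero, and $\bar r_N/r_N\to\infty$. Hence obliqueness cannot be dropped from Theorem 2.4(a).

## 3. Stability estimates up to the free boundary

Define
$$
J(\delta)=\begin{cases}1,&m<3,\\ \log(e+1/\delta),&m=3,\\ \delta^{2\alpha-1},&m>3,\end{cases}\qquad \omega(\delta)=\delta^2J(\delta).
$$
Then $\omega(\delta)/\delta$ is increasing and $N\omega(r_N)\asymp1$. Put $\beta=\min(\alpha,1)$.

**Lemma 3.1.** *Let $\mathbf c\in\Theta$, $0<\delta\lesssim1$ and $F_\delta=\delta(|P_{\mathbf c}|+\delta)^{\alpha-1}$. For $\mathbf c',\mathbf c''\in\mathcal B$ within distance $\delta$ of $\mathbf c$,*
$$
|\rho_{\mathbf c'}-\rho_{\mathbf c''}|\lesssim\Big(\frac{\|\mathbf c'-\mathbf c''\|}{\delta}\Big)^\beta F_\delta\ \text{ on }Q,\qquad \int_QF_\delta^2\lesssim\omega(\delta). \tag{3.1}
$$
*If $\|\mathbf h\|=1$ and $\mathbf G\mathbf h=0$, then $\|\rho_{\mathbf c^*+\delta\mathbf h}-\rho_{\mathbf c^*}\|_{L^2(Q)}\lesssim\delta$ for small $\delta$.*

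*Proof.* For real $u$ and $|a|,|b|\le C\delta$ we have
$$
|(u+a)_+^\alpha-(u+b)_+^\alpha|\lesssim(|a-b|/\delta)^\beta\,\delta\,(|u|+\delta)^{\alpha-1}. \tag{3.2}
$$
For $|u|\ge2C\delta$ this follows from the mean value theorem. Otherwise it follows by scaling from the local Hölder continuity of $u_+^\alpha$. Since $P_{\mathbf c}$ is Lipschitz in $\mathbf c$, we obtain the first bound in (3.1).

Near the front $|\nabla P_{\mathbf c}|$ is bounded below. The coarea formula therefore gives
$$
\int_Q(|P_{\mathbf c}|+\delta)^{2\alpha-2}\lesssim1+\int_0^1(s+\delta)^{2\alpha-2}ds\lesssim J(\delta).
$$

If $\mathbf G\mathbf h=0$, then $\mathbf h\cdot\mathbf q$ vanishes on $\Gamma$, so $|\mathbf h\cdot\mathbf q|\lesssim|P|$. Thus $P_{\mathbf c^*+\delta\mathbf h}=(1+O(\delta))P+O(\delta^2)$. Applying (3.2) at scale $\delta^2$, we bound the squared distance by $C(\delta^2+\omega(\delta^2))\lesssim\delta^2$. ∎

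For the reverse inequality we use thin layers next to finitely many pieces of the front.

**Lemma 3.2.** *Under Assumption 2.3(ii) there are finitely many axis-parallel boxes $\Pi_j\subset Q$ and constants $s_0,C_0,\delta_0>0$, with $2C_0\delta_0\le s_0$, having the following properties. Let $\mathbf c,\mathbf c'\in\Theta$ be within distance $\delta_0$ of $\mathbf c^*$, and put*
$$
\delta=\|\mathbf c'-\mathbf c\|,\qquad E_j(s)=\Pi_j\cap\{s\le P_{\mathbf c}<2s\},\quad 0<s\le s_0 .
$$

*(a) For some $j$ we have $|\rho_{\mathbf c'}-\rho_{\mathbf c}|\gtrsim\delta s^{\alpha-1}$ on $E_j(s)$ for all $s\ge C_0\delta$.*

*(b) Every $E_j(s)$ has volume $\gtrsim s$. If $M$ is large and $s\ge C_0/M$, it contains $\gtrsim Ns$ points of any uniform mesh.*

*(c) If the front is oblique, every axis-parallel line meets $E_j(s)$ in a set of length $\lesssim s$.*

*Proof.* The vectors $\mathbf q(z)$, $z\in\Gamma$, span the range of $\mathbf G$. Choose finitely many $z_j\in\Gamma$, with times in $(0,T)$, whose vectors span it. In the oblique case, choose them in the dense set of the definition. By (ii),
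$$
\max_j|(\mathbf c'-\mathbf c)\cdot\mathbf q(z_j)|\gtrsim\delta .
$$
Take small boxes $\Pi_j$ centred at $z_j$ and a small $\delta_0$. Continuity of $\nabla_{\mathbf c}P_{\mathbf c}$ gives $|P_{\mathbf c'}-P_{\mathbf c}|\asymp\delta$ on at least one $\Pi_j$. If $C_0$ is large and $s\ge C_0\delta$, both pressures lie in $[s/2,3s]$ on $E_j(s)$. This proves (a).

After shrinking the boxes and $\delta_0$, one spatial derivative of $P_{\mathbf c}$ is bounded away from zero on $\Pi_j$. Consider the segments crossing $\Pi_j$ in that direction and passing sufficiently near $z_j$. On each of them $P_{\mathbf c}$ is monotone and takes every value in $[0,2s_0]$, provided $s_0$ and $\delta_0$ are small. Each therefore meets $E_j(s)$ in an interval of length $\asymp s$. These segments have a cross-section of fixed size, and $\gtrsim M^d$ of them lie on mesh lines. This proves (b), after increasing $C_0$ and decreasing $\delta_0$.

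In the oblique case all $d+1$ derivatives can be bounded away from zero on $\Pi_j$, which gives (c). ∎

Call $s$ *dyadic* if $s=2^{-i}s_0$ for an integer $i\ge0$. For fixed $j$ the corresponding layers are disjoint, and
$$
\sum_{s\text{ dyadic},\ s\ge C_0u}s^{2\alpha-1}\gtrsim J(u),\qquad 0<u\le s_0/C_0. \tag{3.3}
$$
The two lemmas thus give the sharp estimate
$$
\|\rho_{\mathbf c'}-\rho_{\mathbf c}\|_{L^2(Q)}^2\asymp\omega(\|\mathbf c'-\mathbf c\|)
$$
for $\mathbf c,\mathbf c'\in\Theta$ near $\mathbf c^*$. For $m>3$ the right side is $\|\mathbf c'-\mathbf c\|^{(m+1)/(m-1)}$, whereas (1.2) is quadratic.

## 4. Error bounds

### 4.1 Mesh points near the front

For either random mesh and every $f\ge0$,
$$
\mathbb E\sum_{z\in Z}f(z)\le2^{d+1}N\int_Qf. \tag{4.1}
$$
The next lemma shows that layers much thinner than the mesh size usually receive their share of points. Averaging over translations by Parseval's identity is Kendall's method [16]. We also average over the mesh sizes, so that no curvature assumption is needed.

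**Lemma 4.1.** *Let $Z$ be jittered, or let it be a random uniform mesh and the front be oblique. For $E=E_j(s)$,*
$$
\mathbb P\big(\#(Z\cap E)<N|E|/2\big)\lesssim\frac1M+\frac1{Ns}.
$$

*Proof.* On the jittered mesh the count has mean $N|E|$ and variance at most $N|E|$, so Chebyshev's inequality suffices.

On the random uniform mesh put $f=\mathbb 1_E$ and $S=\#(Z\cap E)/\prod_i\lambda_i$. As a periodic function of $\theta$, $S$ has Fourier coefficients $\hat f(k_0\lambda_0,\dots,k_d\lambda_d)$. Hence
$$
\mathbb E_\theta(S-|E|)^2=\sum_{k\ne0}|\hat f(k_0\lambda_0,\dots,k_d\lambda_d)|^2.
$$
Every $g\ge0$ on $\mathbb R$ satisfies
$$
\frac1M\int_M^{2M}\sum_{k\in\mathbb Z\setminus\{0\}}g(k\lambda)\,d\lambda\le\frac2M\int_{\mathbb R}g,
$$
because the sum of $1/k$ over the positive integers in $[u/2,u]$ is at most $2$.

Group the vectors $k$ by the set $D$ of their nonzero coordinates. Let $f_D$ be the integral of $f$ over the variables outside $D$. Applying the last inequality in each coordinate in $D$, and then Plancherel's theorem, gives
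$$
\mathbb E(S-|E|)^2\le\sum_{D\ne\emptyset}(2/M)^{|D|}\|f_D\|_{L^2}^2\lesssim\frac{s^2}M+\frac{|E|}N .
$$
Here we used that $f_D\lesssim s$ for every proper subset $D$, by Lemma 3.2(c). Since $|E|\gtrsim s$ and $\prod_i\lambda_i\ge N$, Chebyshev's inequality concludes the proof. ∎

**Proposition 4.2.** *Under Assumption 2.3 there is a neighbourhood $\Theta'$ of $\mathbf c^*$ in $\Theta$ such that, for $\mathbf c\in\Theta'$, the estimate*
$$
\|\rho_{\mathbf c'}-\rho_{\mathbf c}\|_Z^2\gtrsim N\delta^2J(\max(\delta,\ell))\quad\text{for all }\mathbf c'\in\Theta,\qquad \delta=\|\mathbf c'-\mathbf c\|, \tag{4.2}
$$
*holds in the following cases.*

*(a) With $\ell=1/M$, it holds on every uniform mesh for large $M$.*

*(b) With $\ell=r_N$, it holds on the meshes of Lemma 4.1 with probability tending to one, uniformly in $\mathbf c$.*

*Proof.* We first claim that every $E_j(s)$ with dyadic $s\ge C_0\ell$ contains $\gtrsim Ns$ points. In case (a) this is Lemma 3.2(b). In case (b), Lemma 4.1 bounds the probability of failure by
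$$
C\Big(\frac{\log N}M+\frac1{Nr_N}\Big)\longrightarrow0.
$$
Lemma 3.2(a) and (3.3) now give (4.2) when $\|\mathbf c'-\mathbf c^*\|\le\delta_0$.

If $\rho_{\mathbf c'}=\rho_{\mathbf c^*}$, subtract the two equations and test with $W_{\mathbf c'-\mathbf c^*}*\rho_{\mathbf c^*}$. This gives $\tilde{\mathcal E}_\infty(W_{\mathbf c'})=0$. By (i) and compactness, we therefore have $\|\rho_{\mathbf c'}-\rho_{\mathbf c}\|_{L^2(Q)}\gtrsim1$ whenever $\|\mathbf c'-\mathbf c^*\|\ge\delta_0$ and $\mathbf c$ is sufficiently near $\mathbf c^*$. The solutions are equicontinuous, so the associated Riemann sums converge uniformly. Hence $\|\rho_{\mathbf c'}-\rho_{\mathbf c}\|_Z^2\gtrsim N$ for these $\mathbf c'$. ∎

### 4.2 Upper bounds

Under $\mathbb P_{\mathbf c}$, the definition of $\hat{\mathbf c}$ gives
$$
\|\rho_{\hat{\mathbf c}}-\rho_{\mathbf c}\|_Z^2\le2\langle\epsilon,\rho_{\hat{\mathbf c}}-\rho_{\mathbf c}\rangle_Z. \tag{4.3}
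$$

*Proof of Theorem 2.4(a).* Condition on $Z$. By (3.1), on the ball $\|\mathbf c'-\mathbf c\|\le\delta$ the Gaussian process $\langle\epsilon,\rho_{\mathbf c'}-\rho_{\mathbf c}\rangle_Z$ has covering number at most $Cu^{-n/\beta}$ at scale $u\|F_\delta\|_Z$, for $0<u\le1$. Dudley's entropy bound [17, Corollary 2.2.8], followed by (4.1), yields
$$
\mathbb E\sup_{\|\mathbf c'-\mathbf c\|\le\delta}|\langle\epsilon,\rho_{\mathbf c'}-\rho_{\mathbf c}\rangle_Z|\lesssim\mathbb E\|F_\delta\|_Z\lesssim\sqrt{N\omega(\delta)}.
$$

Take $\delta=2^ir_N$ with $i\ge1$. Suppose that (4.2) holds with $\ell=r_N$ and that $\delta/2<\|\hat{\mathbf c}-\mathbf c\|\le\delta$. By (4.3), the supremum is then $\gtrsim N\omega(\delta)$. Markov's inequality bounds the probability of this event by
$$
C(N\omega(\delta))^{-1/2}\lesssim2^{-i/2}.
$$
Summing over $2^i\ge A$ gives $\mathbb P_{\mathbf c}(\|\hat{\mathbf c}-\mathbf c\|>Ar_N)\le CA^{-1/2}+o(1)$, uniformly on $\Theta'$. ∎

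*Proof of the upper bound in Theorem 2.6.* Take an $N^{-2/\alpha}$-net of $\Theta$ whose cardinality is polynomial in $N$. With probability tending to one we have $\sum_z|\epsilon_z|\lesssim N$ and, at every point $\mathbf c'$ of the net,
$$
|\langle\epsilon,\rho_{\mathbf c'}-\rho_{\mathbf c}\rangle_Z|\lesssim\sqrt{\log N}\,\|\rho_{\mathbf c'}-\rho_{\mathbf c}\|_Z .
$$
Replacing $\hat{\mathbf c}$ by a nearest point of the net changes the density by $O(N^{-2})$. Thus (4.3) gives $\|\rho_{\hat{\mathbf c}}-\rho_{\mathbf c}\|_Z^2\lesssim\log N$.

Apply (4.2) with $\delta=\|\hat{\mathbf c}-\mathbf c\|$. The case $\delta\ge1/M$ is excluded, because $N\omega(1/M)=M^{d-2\alpha}\gg\log N$. Hence $N\delta^2M^{1-2\alpha}\lesssim\log N$, which is the claim. ∎

### 4.3 Lower bounds

*Proof of Theorem 2.4(b), (c) and of the converse in Theorem 2.6.* Let $\mathbf c=\mathbf c^*+\delta\mathbf h$. The Kullback–Leibler divergence between $\mathbb P_{\mathbf c}$ and $\mathbb P_{\mathbf c^*}$ is
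$$
\mathrm{KL}=\frac{1}{2\sigma^2}\mathbb E\|\rho_{\mathbf c}-\rho_{\mathbf c^*}\|_Z^2 .
$$
If $\mathrm{KL}\le2/9$, Pinsker's inequality bounds their total variation distance by $1/3$. Every estimator then has error at least $\delta/2$ with probability at least $1/3$ under one of the two laws.

By (3.1) and (4.1), $\mathrm{KL}\lesssim N\omega(\delta)$. For $\delta=2ar_N$ with $a\le1/2$ this is $O(a)$, which proves (b). If $\mathbf G\mathbf h=0$, Lemma 3.1 gives $\mathrm{KL}\lesssim N\delta^2$, which proves (c).

In the stationary case of Theorem 2.6 we have $|P|\gtrsim\operatorname{dist}(x,\partial\Omega)$ on $Q$. Since $2\alpha-2<-1$, (3.1) gives
$$
\mathrm{KL}\lesssim\delta^2M\sum_{k\ge1}(k/M)^{2\alpha-2}\lesssim\delta^2M^{3-2\alpha}=(\delta/\bar r_N)^2 .
$$
We take $\delta=2a\bar r_N$ with $a$ small. ∎

### 4.4 The limit law

*Proof of Theorem 2.5.* Write $r=r_N$ and $f_{\mathbf h}=\rho_{\mathbf c^*+r\mathbf h}-\rho_{\mathbf c^*}$. We have $Nr^{1+2\alpha}=1$ and $P_{\mathbf c^*+r\mathbf h}=P+r\,\mathbf h\cdot\mathbf q+O(r^2)$.

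In $N\int_Q(f_{\mathbf h}-f_{\mathbf h'})^2$, the region outside a fixed small neighbourhood of $\Gamma$ contributes $O(Nr^2)=o(1)$. Inside it, use the coarea formula with $P=rs$. By (3.1), the resulting integrand is dominated by a multiple of the integrable function $(1+|s|)^{2\alpha-2}$. The integral therefore converges to
$$
\int_0^T\!\!\int_{\Gamma_t}\int_{\mathbb R}\big((s+\mathbf h\cdot\mathbf q)_+^\alpha-(s+\mathbf h'\cdot\mathbf q)_+^\alpha\big)^2\frac{ds\,dS\,dt}{|\nabla P|}=\Lambda(\mathbf h-\mathbf h').
$$
The variance of $\|f_{\mathbf h}-f_{\mathbf h'}\|_Z^2$ is at most $N\int_Q(f_{\mathbf h}-f_{\mathbf h'})^4=O(r^{2\alpha})$. Thus $\|f_{\mathbf h}-f_{\mathbf h'}\|_Z^2\to\Lambda(\mathbf h-\mathbf h')$ in probability.

On bounded sets, (3.1) also gives $\|f_{\mathbf h}-f_{\mathbf h'}\|_Z\le S_N\|\mathbf h-\mathbf h'\|^\alpha$ with $\mathbb ES_N^2\lesssim1$. This gives equicontinuity in probability of $\|f_{\mathbf h}\|_Z^2$ and, by Dudley's bound, tightness of the conditionally Gaussian processes $\langle\epsilon,f_{\mathbf h}\rangle_Z$. Hence
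$$
\|Y-\rho_{\mathbf c^*+r\mathbf h}\|_Z^2-\|Y-\rho_{\mathbf c^*}\|_Z^2=\|f_{\mathbf h}\|_Z^2-2\langle\epsilon,f_{\mathbf h}\rangle_Z
$$
converges in law to $\Lambda-2\sigma\mathbb B$, uniformly on compact sets.

The seminorms $\Lambda(\mathbf h)^{1/(1+2\alpha)}$ and $(\mathbf h^\top\mathbf G\mathbf h)^{1/2}$ have the same null space, so they are equivalent. By (ii), $\Lambda(\mathbf h-\mathbf h')\gtrsim\|\mathbf h-\mathbf h'\|^{1+2\alpha}$ for $\mathbf h,\mathbf h'\in\mathcal C$. Scaling gives $\mathbb E\sup_{\|\mathbf h\|\le A}|\mathbb B(\mathbf h)|\lesssim A^{\alpha+1/2}$. By the Borel–Cantelli lemma on dyadic shells, the limit process tends to $+\infty$ at infinity in $\mathcal C$.

A continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space has almost surely at most one minimizer [18, Lemma 2.6]. Finally, $(\hat{\mathbf c}-\mathbf c^*)/r$ is tight by Theorem 2.4(a). The argmax continuous mapping theorem [17, Theorem 3.2.2] now gives the result. ∎

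## 5. Examples

Assumption 2.3 can often be checked from the initial datum alone. Let $\nu$ be the outer normal to $\partial\Omega$.

**Lemma 5.1.** *If $\mathbf G\mathbf h=0$ or $\mathbf A\mathbf h=0$, then $\nu\cdot\nabla W_{\mathbf h}*\rho_0=0$ on $\partial\Omega$.*

*Proof.* If $\mathbf A\mathbf h=0$, then $\nabla W_{\mathbf h}*\rho_0=0$ on $\overline\Omega$ by continuity.

If $\mathbf G\mathbf h=0$, then $\mathbf h\cdot\mathbf q$ vanishes on $\Gamma$. It also vanishes identically at $t=0$. Differentiating along the front gives $\partial_t(\mathbf h\cdot\mathbf q)(0,\cdot)=0$ on $\partial\Omega$. By (2.1), this derivative equals $\nabla P_0\cdot\nabla W_{\mathbf h}*\rho_0$. ∎

**Example 1 (one attractive or repulsive term).** Let $\Theta=\Theta_1$ and let $\mathbf c^*\ne0$ have support $\{i\}$. Suppose that $\psi_i$ has a strict constant sign on $(0,\operatorname{diam}\Omega)$. At a point $x\in\partial\Omega$ on a supporting hyperplane,
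$$
\nu\cdot\nabla\Psi_i*\rho_0(x)=\int\psi_i(|x-y|)\frac{\nu\cdot(x-y)}{|x-y|}\rho_0(y)\,dy\ne0 .
$$
Thus Assumption 2.3(ii) holds for every admissible initial datum.

**Example 2 (Gaussian and polynomial dictionaries).** Let $\Theta=\Theta_K$ and $k=\min(2K,n)$. Suppose that $\det[\psi_i(r_j)]\ne0$ for any $k$ distinct indices $i$ and any $k$ distinct radii $r_j\in(0,\operatorname{diam}\Omega)$. By Descartes' rule of signs, this holds for Gaussians of distinct widths and for distinct positive even powers. Suppose also that $\partial\Omega$ contains $k$ distinct points $x_j$, which is automatic for $d\ge2$.

Choose $y\in\Omega$ so that the distances $|x_j-y|$ are distinct and all $\nu(x_j)\cdot(x_j-y)$ are nonzero. This excludes only finitely many hyperplanes. All $k\times k$ minors of $[\nu(x_j)\cdot\nabla\Psi_i(x_j-y)]$ are then nonzero.

Let $\varphi\in C_c^\infty(\Omega)$ be a probability density concentrated sufficiently near $y$, and put $\rho_0^\tau=(1-\tau)\rho_0+\tau\varphi$. For $0\le\tau<1$ this datum satisfies Assumption 2.1. The $k\times k$ minors of $[\nu(x_j)\cdot\nabla\Psi_i*\rho_0^\tau(x_j)]$ are polynomials in $\tau$ that do not vanish at $\tau=1$. By Lemma 5.1, for all but finitely many $\tau\in[0,1)$, Assumption 2.3 holds at every point of $\Theta_K$.

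For these data and the jittered mesh, compactness allows $\Theta'=\Theta_K$ in Theorem 2.4(a). Hence $r_N$ is the minimax rate over $\Theta_K$.

**Example 3 (nonlinear Fokker–Planck equilibrium).** For radial data on a ball, Lemma 5.1 can detect only one direction. The front may nevertheless detect them all. As in [1, Example 4], but for any $m$ and $d$, take $V=0$, $W_{\mathbf c^*}=|x|^2/2$, and the stationary pressure $P_0=(b^2-|x|^2)/2$ on $\Omega=\{|x|<b\}$. We claim that
$$
\ker\mathbf G\subset\ker\mathbf A .
$$

Mass and centre of mass are conserved, so $\nabla W_{\mathbf c^*}*\rho_{\mathbf c}=x$ near $\overline\Omega$ for every $\mathbf c$. Differentiating (2.1) shows that $u=\mathbf h\cdot\mathbf q+W_{\mathbf h}*\rho_0$ satisfies
$$
\partial_tu+(m-1)\mathcal Lu=0,\qquad u(0)=W_{\mathbf h}*\rho_0,\qquad \mathcal L=-P_0\Delta+\alpha\,x\cdot\nabla .
$$
The operator $\mathcal L$ is self-adjoint by Lemma A.1. It is triangular on polynomials in $|x|^2$, with distinct eigenvalues $\mu_j=j(2j+d-2+2\alpha)$, $j\ge0$. Its normalized eigenpolynomials $e_j$ are complete among radial functions.

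No $e_j$ vanishes on $\partial\Omega$. Indeed, for $l\ge1$,
$$
\mathcal LP_0^l=-l(l-1+\alpha)b^2P_0^{l-1}+O(P_0^l),
$$
so $\mathcal L$ lowers every positive order of vanishing.

Write $u(0)=\sum_j u_je_j$. The $u_j$ decay rapidly because $u(0)$ is smooth, and the $\|e_j\|_\infty$ grow at most polynomially by Lemma A.1 and Sobolev embedding. If $\mathbf G\mathbf h=0$, the boundary value
$$
\sum_ju_j\,e_j|_{\partial\Omega}\,e^{-(m-1)\mu_jt}
$$
is constant on $(0,T)$. Uniqueness for Dirichlet series gives $u_j=0$ for $j\ge1$. Thus $W_{\mathbf h}*\rho_0$ is constant on $\Omega$, which proves the claim.

For the dictionary $|x|^2,\dots,|x|^{2n}$ the matrix $\mathbf A$ is invertible, because convolution with $\rho_0$ preserves the degree of a polynomial. Assumption 2.3 then holds without any sparsity.

## 6. Conclusion and future work

For $m\ge3$, the free boundary allows the coefficients of an interaction potential to be recovered faster than at the parametric rate. The time evolution error uses this information at the optimal order.

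Our results assume a known initial datum and exact solutions of the forward problem. For records longer than $T_0$, the upper bounds remain valid if the TEE is computed on $[0,T_0]$. The lower bounds are proved only while the conclusion of Proposition 2.2 holds. It would be interesting to treat unknown initial data and fronts that collide. We also do not know whether the inclusion $\ker\mathbf G\subset\ker\mathbf A$ holds in general.

## Appendix A. Proof of Proposition 2.2

We fix the free boundary by a change of variables of the kind used in [11, 12]. We estimate time derivatives first and recover space derivatives by elliptic regularity, as is done for vacuum boundaries in [19]. Elliptic estimates of the following type go back to [20].

### A.1 A degenerate elliptic problem

Let $\vartheta=P_0|_{\overline\Omega}$ and $d\mu=\vartheta^{\alpha-1}dx$. Note that $g:=\vartheta+|\nabla\vartheta|^2$ is positive on $\overline\Omega$. Let $X^k$ be the space of functions whose derivatives of order at most $k$ lie in $L^2(\Omega,\mu)$. Set
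$$
D^k=\{u\in X^{k+1}:\vartheta\nabla^2u\in X^k\},\qquad \mathcal Lu=-\vartheta\Delta u-\alpha\nabla\vartheta\cdot\nabla u .
$$

**Lemma A.1.** *With domain $D^0$, the operator $\mathcal L$ is self-adjoint and nonnegative in $X^0$. For every $k\ge0$, the map $1+\mathcal L:D^k\to X^k$ is an isomorphism.*

*Proof. Step 1: $k=0$.* For $u,v\in D^0$ we have
$$
\int v\,\mathcal Lu\,d\mu=\int\vartheta\,\nabla u\cdot\nabla v\,d\mu .
$$
To see this, integrate by parts with a cutoff $\chi(\vartheta/\varepsilon)$. The error is at most $C\int_{\{\vartheta<2\varepsilon\}}|v||\nabla u|\,d\mu$, which tends to zero. It remains to prove that $1+\mathcal L$ is onto.

For $f\in C_c^\infty(\Omega)$, solve $u+\mathcal Lu=f$ on $\Omega_\varepsilon=\{\vartheta>\varepsilon\}$ with Neumann conditions. Testing with $u$ gives $\int(u^2+\vartheta|\nabla u|^2)d\mu\le\|f\|_{X^0}^2$. Testing with $\nabla\vartheta\cdot\nabla u$ gives
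$$
\begin{aligned}
&\frac\alpha2\int|\nabla\vartheta|^2|\nabla u|^2d\mu+\frac12\int_{\partial\Omega_\varepsilon}\vartheta^\alpha|\nabla\vartheta||\nabla u|^2dS\\
&\qquad=\int(u-f)\nabla\vartheta\cdot\nabla u\,d\mu+\int\vartheta\Big(\nabla^2\vartheta(\nabla u,\nabla u)-\tfrac12\Delta\vartheta\,|\nabla u|^2\Big)d\mu,
\end{aligned}
$$
where the volume integrals are over $\Omega_\varepsilon$. Since $g\gtrsim1$, these bounds imply $\int|\nabla u|^2d\mu\lesssim\|f\|_{X^0}^2$, uniformly in $\varepsilon$.

A weak limit is a solution $u\in X^1$ on $\Omega$. Interior estimates on balls of radius comparable to $\vartheta$ give
$$
\|\vartheta\nabla^2u\|_{X^0}\lesssim\|\vartheta\Delta u\|_{X^0}+\|\nabla u\|_{X^0}\lesssim\|f\|_{X^0}.
$$
General $f$ follows by density.

*Step 2: tangential derivatives.* Let $f\in X^k$ and $u=(1+\mathcal L)^{-1}f$. Let $\mathcal M$ be the class of operators $\vartheta a^{ij}\partial_{ij}+b^i\partial_i+c$ with coefficients smooth on $\overline\Omega$. These map $D^0$ to $X^0$.

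If a smooth vector field $Y$ is tangent to $\partial\Omega$, then $Y\vartheta/\vartheta$ is smooth, so $[Y,\mathcal M]\subset\mathcal M$. Its flow $\phi_\tau$ preserves $D^0$, and
$$
(1+\mathcal L)\frac{u\circ\phi_\tau-u}\tau=\frac{f\circ\phi_\tau-f}\tau+(M_\tau u)\circ\phi_\tau,
$$
where $M_\tau\in\mathcal M$ has uniformly bounded coefficients. By Step 1, $Yf\in X^0$ implies $Yu\in D^0$. Commuting and iterating gives $Y_1\cdots Y_lu\in D^0$ for any $l\le k$ tangent fields. This includes interior regularity.

*Step 3: normal derivatives.* Near $\partial\Omega$ use coordinates $(s,\eta)$, where $s=\vartheta$ and $\eta$ is constant along the gradient lines of $\vartheta$. The equation becomes
$$
su_{ss}+\alpha u_s=F:=|\nabla\vartheta|^{-2}\big(u-f-s\,\Delta\vartheta\,u_s-s\Delta'u\big), \tag{A.1}
$$
where $\Delta'$ is a second order operator in $\eta$ alone. Since $s^{-\alpha}\notin L^2(s^{\alpha-1}ds)$, we have
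$$
u_s(s,\eta)=\int_0^1\tau^{\alpha-1}F(\tau s,\eta)\,d\tau. \tag{A.2}
$$
Dilation by $\tau$ has norm at most $\tau^{-\alpha/2}$ in $L^2(s^{\alpha-1}ds\,d\eta)$. By Minkowski's inequality, each derivative of $u_s$ is bounded in this space by the same derivative of $F$.

Let $(H_j)$ be the statement that the following functions lie in this space:

- $\partial_s^i\partial_\eta^\gamma u$, for $i\le j$ and $i+|\gamma|\le k+1$;
- $s\,\partial_s^i\partial_\eta^\gamma u$, for $i\le j+1$ and $i+|\gamma|\le k+2$.

Step 2 gives $(H_1)$. If $(H_j)$ holds, then $\partial_s^i\partial_\eta^\gamma F$ lies in the space for $i\le j$ and $i+|\gamma|\le k$. For $j+|\gamma|\le k$, formula (A.2) then controls $\partial_s^{j+1}\partial_\eta^\gamma u$, and differentiating (A.1) controls $s\,\partial_s^{j+2}\partial_\eta^\gamma u$. This proves $(H_{j+1})$.

Finally, $(H_{k+1})$ gives $u\in D^k$. The inverse is bounded by the open mapping theorem. ∎

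### A.2 The linear parabolic problem

Let $T\le1$. Let $\mathbb F$ consist of the functions on $(-\infty,T)\times\Omega$ that vanish for $t<0$ and whose space-time derivatives of order at most $k$ lie in $L^2(dt\,d\mu)$. Set
$$
\mathbb H=\{u:\ u,\ \partial_tu,\ \nabla u,\ \vartheta\nabla^2u\in\mathbb F\}.
$$
All constants below are independent of $T$. Poincaré's inequality in time gives
$$
\|u\|_{\mathbb F}\lesssim T\|u\|_{\mathbb H},\qquad\|tf\|_{\mathbb F}\lesssim T\|f\|_{\mathbb F}. \tag{A.3}
$$
Hardy's inequality removes the weight at the cost of a fixed number of derivatives. Sobolev embedding on $(T-1,T)\times\Omega$ then gives $\mathbb F\subset C^{k-k_0}$, with $k_0=k_0(d,\alpha)$. Fix $k\ge2k_0+4$.

**Lemma A.2.** *The map $\partial_t+(m-1)\mathcal L:\mathbb H\to\mathbb F$ is an isomorphism, with inverse bounded independently of $T$.*

*Proof.* Since $\mathcal L$ is self-adjoint and nonnegative, the problem with source $f$ and zero initial value has a unique strong solution. It satisfies $\|\partial_tu\|+\|\mathcal Lu\|\lesssim\|f\|$ in $L^2_tX^0$. Time differentiation commutes with the solution operator, because $f$ vanishes for $t<0$. Hence $\partial_t^ju\in L^2_tD^0$ for $j\le k$, and $\partial_t^{k+1}u\in L_t^2X^0$.

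Suppose that, for some $l\le k$, we have $\partial_t^ju\in L^2_tX^l$ whenever $j+l\le k+1$. For $j+l\le k$,
$$
\mathcal L\partial_t^ju=\alpha(\partial_t^jf-\partial_t^{j+1}u)\in L^2_tX^l ,
$$
so $\partial_t^ju\in L^2_tD^l$ by Lemma A.1. Induction on $l$ gives $u\in\mathbb H$ and the bound. ∎

### A.3 The nonlinear problem

Put $v=-\nabla(\vartheta+V+W_{\mathbf c}*\rho_0)$ and $a=-(m-1)\nabla\cdot v$. We seek the pressure in the form
$$
p(t,\Phi(t,y))=\vartheta(y)(1+ta+w),\qquad \Phi=y+tv-w\nabla\vartheta, \tag{A.4}
$$
where $w$ is a function on $[0,T]\times\overline\Omega$ with $w(0,\cdot)=0$. Then
$$
\xi:=\nabla p\circ\Phi=(D\Phi)^{-\top}\nabla[\vartheta(1+ta+w)],\qquad \Delta p\circ\Phi=\operatorname{tr}\big(D\xi\,(D\Phi)^{-1}\big).
$$
Equation (2.1) becomes
$$
\begin{aligned}
(\vartheta+\xi\cdot\nabla\vartheta)\,\partial_tw={}&(m-1)\vartheta(1+ta+w)(\Delta p+\Delta U)\circ\Phi-\vartheta a\\
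&+\xi\cdot(\xi+v+\nabla U\circ\Phi),
\end{aligned} \tag{A.5}
$$
where
$$
U(t,x)=V(x)+\int_\Omega W_{\mathbf c}(x-\Phi(t,y'))\,\vartheta^\alpha(1+ta+w)^\alpha\det D\Phi\,dy' .
$$

*An approximate solution.* At $t=0$ the coefficient of $\partial_tw$ in (A.5) is $g>0$, and the right side vanishes. The equation therefore determines formal Taylor coefficients of $w$ in $t$ recursively. They are smooth in $(y,\mathbf c)$, and the first two vanish. Let $\bar w$ be the Taylor polynomial of degree $k+1$.

Let $\mathcal R(u,\mathbf c)$ be the left side of (A.5) minus the right side, evaluated at $w=\bar w+u$ and extended by zero to $t<0$. For $t\geq0$, $\mathcal R(0,\mathbf c)$ is $t^{k+1}$ times a smooth function. Hence $\|\mathcal R(0,\mathbf c)\|_{\mathbb F}\lesssim T$.

*Smoothness of $\mathcal R$.* Second derivatives of $w$ enter (A.5) linearly and with a factor $\vartheta$. Thus $\mathcal R$ is built from smooth functions of $t,y,\mathbf c,u,\partial_tu,\nabla u,\vartheta\nabla^2u$ and from integrals against $\vartheta^\alpha dy'$ with smooth integrands.

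When at most $k$ derivatives are applied by the chain rule, each term has at most one factor carrying more than $k/2$ of them. That factor lies in the weighted $L^2$ space, and the others are bounded by the embedding. For the integral terms we also use Cauchy–Schwarz in $y'$. It follows that, for small $T$, $\mathcal R$ is a smooth map from a fixed small ball of $\mathbb H$ into $\mathbb F$. It is also smooth in $\mathbf c$, and its derivatives are bounded independently of $T$.

*The linearization.* Freeze the coefficients of $D_u\mathcal R(0,\mathbf c)$ at $t=0$. By (A.3), this changes the operator by $O(T)$ in norm. At $t=0$ we have $\bar w=\partial_t\bar w=0$ and $\xi+v+\nabla U=0$. The variations of $\xi$ and $\Delta p\circ\Phi$ in the direction $u$ are, respectively,
$$
\nabla(gu)-u\,\nabla^2\vartheta\,\nabla\vartheta,\qquad \Delta(gu)-u\,\nabla\vartheta\cdot\nabla\Delta\vartheta .
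$$
The frozen operator is therefore
$$
u\mapsto(\partial_t+(m-1)\mathcal L)(gu)+\mathcal Ku .
$$
Here $\mathcal K$ is multiplication by a smooth function plus an integral operator with smooth kernel against $\mu$. To obtain this form, we integrate by parts the derivative of $u$ coming from $\det D\Phi$.

The operator $\mathcal K$ is bounded on $\mathbb F$, so by (A.3) it has norm $O(T)$ from $\mathbb H$ to $\mathbb F$. By Lemma A.2, $D_u\mathcal R(0,\mathbf c)$ has a uniformly bounded inverse for small $T$.

*Conclusion.* For $T=T_0$ small, the map
$$
u\mapsto u-D_u\mathcal R(0,\mathbf c)^{-1}\mathcal R(u,\mathbf c)
$$
is a contraction on a ball of radius $CT_0$ in $\mathbb H$, uniformly in $\mathbf c\in\mathcal B$. Its fixed point depends smoothly on $\mathbf c$ by the implicit function theorem. Hence $w$ is jointly $C^4$ in $(\mathbf c,t,y)$.

Extend $\Phi-y$ and $ta+w$ to $y\in\mathbb R^d$, with fixed compact support, by a linear extension operator bounded on each $C^l$. The extensions are $O(T_0)$ in $C^1_y$. Thus $\Phi(t,\cdot)$ is a diffeomorphism of $\mathbb R^d$ and $1+ta+w>0$. Define
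$$
P_{\mathbf c}=[P_0(1+ta+w)]\circ\Phi^{-1}.
$$
This function has the stated regularity, initial value and nondegeneracy, and it solves (2.1) where it is positive.

Finally, $(P_{\mathbf c})_+^\alpha$ belongs to $W^{1,1}$, so the chain rule shows that it solves (1.1) with the Lipschitz gradient velocity $-\nabla(P_{\mathbf c}+U)$. By uniqueness it equals $\rho_{\mathbf c}$. ∎
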